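\documentclass[10pt, conference, onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb}
\usepackage{cite}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fI}{\mathfrak{I}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}{Remark}

\title{Capacity of Deletion-Duplication Channels\\ with Rare Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the capacity of the binary deletion-duplication channel to within $O(d^{1+\eta})$ as the deletion probability $d$ tends to zero, uniformly over all duplication probabilities in $[0,1)$. Here $\eta>0$ is an absolute constant. The coefficients are expressed through the optimal run-length distribution of the channel without deletions. For any fixed duplication law with finite mean, we determine the capacity to within $o(d)$.
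\end{abstract}

\section{Introduction}

A receiver with a drifting clock misses some symbols and reads others several times. Iyengar, Siegel and Wolf \cite{isw11} studied this situation through the binary deletion-duplication channel (DDC), which has a deletion probability $d$ and a duplication probability $p$. Their lower bounds on its capacity $C(d,p)$ are tight to first order when one parameter is zero and the other is small. To our knowledge, no bounds of that precision have since been found for the case where both kinds of error occur.

In this paper we prove matching lower and upper bounds
\[
C(d,p)=C(0,p)+\kappa(p)\,d\log d-c(p)\,d+O(d^{1+\eta})\qquad(d\to0),
\]
uniformly in $p\in[0,1)$. The coefficients $\kappa(p)$ and $c(p)$ are expectations under the run-length distribution that achieves $C(0,p)$. The uniformity lets us move $p$ together with $d$. This gives the first-order capacity of the symmetric DDC at low noise, and the limiting capacity of the geometric deletion channel under heavy duplication. Up to an error $o(d)$, the method covers every fixed duplication law with finite mean.

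Section~\ref{sec_sec} defines the channels and reviews earlier work. Section~\ref{sec_runs} describes them in terms of runs and splits the loss caused by deletions into three nonnegative parts. The bounds are stated and proved in Section~\ref{sec_bounds}, and Section~\ref{sec_conc} discusses what they leave open.

\section{Synchronization Error Channels}\label{sec_sec}

\begin{rem}[Notation]
We write $\N=\{1,2,\dots\}$, $[m:n]=\{m,\dots,n\}$ and $[n]=[1:n]$. Logarithms are natural, and rates are in nats unless bits are specified. The binary entropy function is $h$ and relative entropy is $D(\cdot\|\cdot)$. A \emph{run} is a maximal block of equal symbols, and a \emph{singleton} is a run of length one. A run \emph{vanishes} if all its bits are deleted. Throughout, $\lambda=\log(1/d)$.
\end{rem}

A \emph{duplication law} is a probability distribution $W$ on $\N$ with finite mean. We consider the binary channel that deletes each input bit with probability $d<1$ and otherwise replaces it by a number of copies drawn from $W$, independently for different bits. Its capacity $C(d)$ is given by Dobrushin's theorem, which we use in the form stated in \cite{isw11}.

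\begin{thm}[Coding Theorem \cite{dob}]\label{thm_dob}
Let $C^{(n)}$ be the maximum of $\frac1nI(X;Y)$ over random inputs $X\in\{0,1\}^n$, where $Y$ is the output string. Then $C(d)=\lim_nC^{(n)}=\inf_nC^{(n)}$.
\end{thm}

\begin{eg}[Deletion-Duplication Channel]
Let $p\in[0,1)$, $q=1-p$ and $W(s)=qp^{s-1}$. This is the DDC, and we write its capacity as $C(d,p)$. It is the binary deletion channel (BDC) when $p=0$, the geometric sticky channel when $d=0$, the symmetric DDC when $d=p$, and the geometric deletion channel of \cite{cr} when $d=q$.
\end{eg}

For the DDC, \cite[Prop.~3]{isw11} gives
\begin{equation}\label{eq_isw}
\Big((1-d)\Big(\log2-\frac{h(p)}{q}\Big)-h(d)\Big)^+\le C(d,p)\le(1-d)\log2 .
\end{equation}
The lower bound is refined for $p=0$ and for $d=0$ in \cite{isw11,isw16}.

For the BDC, the behavior at small $d$ was found by Kalai, Mitzenmacher and Sudan \cite{kms} and by Kanoria and Montanari \cite{km10}, who later computed the $d^2$ term \cite{km13}. Recent numerical bounds for all $d$ are in \cite{pap}. For channels without deletions, Mitzenmacher \cite{mit} reduced the capacity to a single-letter optimization. Sharp numerical and analytical bounds followed \cite{mtl,cr}, as did an expansion for rare duplications \cite{ra} and exact values for special laws and alphabets \cite{kov}.

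Less is known when both errors occur. Lower bounds appear in \cite{dm,kd,mtl} and upper bounds in \cite{mtl,cr}. In particular, Cheraghchi and Ribeiro \cite{cr} proved analytically that the geometric deletion channel has capacity at most $0.73$ bits as $p\to1$. Mirghasemi and Tchamkerten \cite{mt} found an expansion for a different, segmented model with at most one error per block.

The expansions just cited all perturb a noiseless channel. We follow the plan of \cite{km10}: evaluate the input that is optimal at $d=0$, then show that every nearly optimal input resembles it. Our unperturbed channel is noisy, and this causes three difficulties. Its optimal input is not explicit and may omit some run lengths. A deletion cannot be located exactly, even from the input and the output together. Finally, near-optimality constrains the output distribution, and that constraint has to be carried back to the input through the duplications.

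\section{The Channel in Terms of Runs}\label{sec_runs}

We factor the channel as $X\to X'\to Y$, where $X'$ is what remains of $X$ after the deletions. The second stage acts independently on the runs of $X'$. It turns a run of length $r$ into one whose length has law $W_r$, the $r$-fold convolution of $W$. We let $W_0$ be the point mass at $0$.

For a law $\tilde P$ on $\N$ with finite mean $\mu(\tilde P)$, let $I(\tilde P)$ be the mutual information across the channel $r\mapsto W_r$. By \cite{mit} (see also \cite[Thm.~1]{kov}),
\begin{equation}\label{eq_c0}
C_0\triangleq C(0)=\sup_{\tilde P}I(\tilde P)/\mu(\tilde P).
\end{equation}
The generating function of $W$ maps $[0,1]$ onto itself. So for each $u\in[0,1]$ there is $z(u)\in[0,1]$ with
\begin{equation}\label{eq_pgf}
\sum_sW_r(s)\,z(u)^s=u^r\qquad\text{for all }r\in\N .
\end{equation}
Taking $u=1/2$ shows that $W_1$ and $W_r$ are at total variation distance at least $1/4$ when $r\ge2$. Hence $C_0>0$ and
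\begin{equation}\label{eq_bhat}
\sum_s\sqrt{W_1(s)W_r(s)}\le\rho\triangleq\sqrt{15/16}\qquad(r\ge2).
\end{equation}
The assertions about $\sigma$ in the next lemma are the usual optimality conditions for capacity per unit cost \cite{ag,cr}.

\begin{lem}\label{lem_opt}
The supremum in \eqref{eq_c0} is attained by a unique law $P$. Put $\mu=\mu(P)$, $Q=\sum_rP(r)W_r$ and
\[
\sigma(r)=C_0r-D(W_r\|Q)\quad(r\in\N),\qquad\sigma(0)=0 .
\]
Then $0\le\sigma(r)\le r$, and $\sigma(r)=0$ whenever $P(r)>0$. Moreover, $P(r)\le e^{-C_0r}$ and $h(P(1))\ge C_0$.
\end{lem}
\begin{IEEEproof}
Write $R$ and $S$ for the input and output run lengths. Since $I(\tilde P)\le H(R)\le\log(e\mu(\tilde P))$, a maximizing sequence has bounded means, and a subsequence converges in total variation. On laws with bounded mean, $I$ is continuous. Indeed, $I(R;S)$ differs from $I(\min(R,m);S)$ by at most $H(R\,|\min(R,m))$, which tends to zero uniformly as $m\to\infty$. The mean is lower semicontinuous, so the limit $P$ is a maximizer.

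Mix $P$ with the point mass at $r$, giving the latter weight $\epsilon$, and let $Q_\epsilon$ be the output law. The resulting information is at least $(1-\epsilon)C_0\mu+\epsilon D(W_r\|Q_\epsilon)$ and at most $C_0((1-\epsilon)\mu+\epsilon r)$. Thus $D(W_r\|Q_\epsilon)\le C_0r$, and lower semicontinuity gives $\sigma(r)\ge0$. Also $\sigma(r)\le C_0r\le r$. Every $\tilde P$, with output law $\tilde Q$, satisfies
\[
I(\tilde P)=C_0\mu(\tilde P)-\sum_r\tilde P(r)\sigma(r)-D(\tilde Q\|Q).
\]
So a maximizer is supported on $\{\sigma=0\}$ and has output law $Q$. By \eqref{eq_pgf} it equals $P$.

If $P(r)>0$, then $C_0r=D(W_r\|Q)\le\log(1/P(r))$. Finally, $W_r$ is obtained from $W_{r-1}$ by adding independent noise. Conditioning on whether $R=1$ and applying \eqref{eq_c0} to the law of $R-1$ given $R\ge2$ therefore gives $C_0\mu\le h(P(1))+C_0(\mu-1)$.
\end{IEEEproof}

\begin{rem}[Constants]\label{rem_const}
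Fix $\gamma>0$ with $\gamma\le C_0$. From now on, the constants in $O(\cdot)$, the exponent $\eta>0$, and the threshold below which $d$ counts as small depend on $\gamma$ only. The value of $\eta$ may decrease from line to line. By Lemma~\ref{lem_opt}, $P(r)\le e^{-\gamma r}$, and $P(1)$ is bounded away from $0$ and $1$ in terms of $\gamma$.
\end{rem}

Let $X$ have any distribution on $\{0,1\}^n$, and let $R'_j$ be the run lengths of $X'$. For a string $y$ with run lengths $s_1,\dots,s_m$, where $0\le m\le n$, put $\mathbf Q(y)=(2n+1)^{-1}\prod_jQ(s_j)$. This is a probability distribution. We have $I(X;Y)=I(X';Y)-I(X';Y|X)$ and $I(X';Y)=\E D(\Prob_{Y|X'}\|\mathbf Q)-D(\Prob_Y\|\mathbf Q)$. Since $\E\sum_jR'_j=(1-d)n$, we obtain
\begin{equation}\label{eq_id}
I(X;Y)=(1-d)C_0n+\log(2n+1)-\fD-\fS-\fI,
\end{equation}
with three nonnegative losses
\[
\fD=D(\Prob_Y\|\mathbf Q),\qquad\fS=\E\sum_j\sigma(R'_j),\qquad\fI=I(X';Y|X).
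\]

We now define the quantities that describe these losses. Let $R$ and $\mathbf R=(R_m)_{m\in\mathbb Z}$ be i.i.d.\ with law $P$. A single deletion either shortens a run, or removes a singleton and merges its neighbors. Its contribution to $\fS$ is measured by
\begin{equation}\label{eq_xi}
\xi=\E[R\,\sigma(R-1)]+P(1)\,\E\,\sigma(R_{-1}+R_1).
\end{equation}
What one run reveals about its own deletions is
\begin{equation}\label{eq_J}
J_r(d)=I(A;S),\qquad A\sim\mathrm{Binomial}(r,1-d),\quad S\sim W_A\text{ given }A .
\end{equation}
Note that $J_1(d)=h(d)$ and $J_r(d)\le rh(d)$.

The last quantity is the uncertainty about which singleton was removed. Let $\rr=(r_m)$ be a sequence of run lengths. Removing a singleton $r_i=1$ leaves the run lengths
\[
r^{(i)}_m=r_{m-1}\one_{\{m\le i\}}+r_{m+1}\one_{\{m\ge i\}} .
\]
Suppose $r_j=1$, and let $S_m\sim W_{r^{(j)}_m}$ be independent. For an interval $\II$ containing $j$, put
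\[
\Lambda_{ij}=\prod_m\frac{W_{r^{(i)}_m}(S_m)}{W_{r^{(j)}_m}(S_m)},\qquad
\zeta_j(\rr,\II)=\E\log\sum_{i\in\II:\,r_i=1}\Lambda_{ij}.
\]
Only the factors with $m$ between $i$ and $j$ inclusive can differ from one. Set $\zeta_j(\rr,\II)=0$ if $r_j\ne1$, and define
\begin{equation}\label{eq_zeta}
\zeta=\E\,\zeta_0(\mathbf R,\mathbb Z).
\end{equation}
Call an index $m$ \emph{marked} if exactly one of $r_{m-1},r_{m+1}$ equals $1$. Let $M(i,j)$ count the marked indices strictly between $i$ and $j$.

\begin{lem}\label{lem_zeta}
For intervals $\II\subseteq\II'$ containing $j$, with $\II$ finite,
\[
0\le\zeta_j(\rr,\II)\le\log|\II|,\qquad
0\le\zeta_j(\rr,\II')-\zeta_j(\rr,\II)\le\sum_{i\in\II'\setminus\II}\rho^{M(i,j)} .
\]
Also $\E\rho^{M(i,0)}=O(e^{-\eta|i|})$ for the sequence $\mathbf R$. Hence $\zeta=\E\,\zeta_0(\mathbf R,[1-k:k-1])+O(e^{-\eta k})$ for all $k\ge1$.
\end{lem}
\begin{IEEEproof}
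The first claim follows from $\Lambda_{jj}=1$, $\E\Lambda_{ij}\le1$ and Jensen's inequality. For $x\ge1$ and $y_i\ge0$ we have $\log(x+\sum y_i)\le\log x+\sum\sqrt{y_i}$. For $m$ strictly between $i$ and $j$, the $m$th factor of $\Lambda_{ij}$ compares $W_{r_{m-1}}$ with $W_{r_{m+1}}$. So $\E\sqrt{\Lambda_{ij}}\le\rho^{M(i,j)}$ by \eqref{eq_bhat}, which gives the second claim. In $\mathbf R$, indices in one residue class modulo $3$ are marked independently, each with probability $2P(1)(1-P(1))$. This gives the rest.
\end{IEEEproof}

\section{Bounds on Capacity}\label{sec_bounds}

We begin with a crude bound that holds for every $d$. It uses long runs, in the spirit of \cite{md}.

\begin{prop}\label{prop_crude}
Let $K\ge0$ be the number of copies of one input bit at the output. If $v=\E K^2/(\E K)^2$ is finite, then $C(d)\ge(\log2)/(40v)$. In particular, for all $(d,p)\in[0,1)^2$,
\[
C(d,p)\ge\frac{(1-d)\log2}{40(1+p)} .
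\]
\end{prop}
\begin{IEEEproof}
Let $m=\lfloor4v\rfloor$. Send $N$ runs whose lengths are i.i.d.\ and uniform on $\{m,6m\}$. A run of length $r$ produces $S$ symbols, where $S/\E K$ has mean $r$ and variance $r(v-1)\le rm/4$. By Cantelli's inequality, comparing $S/\E K$ with $5m/2$ identifies $r$ with average error at most $\frac12(\frac1{10}+\frac6{55})<0.105$.

By the Cauchy--Schwarz inequality, $\Prob(K=0)\le1-1/v\le e^{-1/(v-1/2)}$. So a run vanishes with probability at most $(e^{-4}+e^{-24})/2<0.01$. Given $Y$ and the list of vanished runs, $S$ is known for each run whose neighbors survive. Each length can then be guessed with error below $1/8$, and Fano's inequality gives
\[
I(X;Y)\ge N\big(\log2-h(1/8)-h(0.01)\big)\ge0.37N\log2 .
\]
The input length $|X|$ takes $N+1$ values, each at least $N$, and has mean $7mN/2\le14vN$. By Theorem~\ref{thm_dob},
\[
I(X;Y)\le\log(N+1)+\E\big[|X|\,C^{(|X|)}\big]\le14vN\,C(d)+o(N).
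\]
The first claim follows. For the DDC, $v=(1+p)/(1-d)$.
\end{IEEEproof}

Thus the upper bound in \eqref{eq_isw} is always within a factor $80$ of the capacity, whereas the lower bound there is zero once $p\ge1/4$. More importantly for us, $\gamma=(\log2)/80$ is admissible in Remark~\ref{rem_const} for every DDC. For small $d$ we can be much more precise.

\begin{thm}\label{thm_gen}
For every fixed duplication law $W$, as $d\to0$,
\[
C(d)=F(d)+o(d),\qquad\text{where}\quad F(d)=(1-d)C_0-\frac{\E J_R(d)+(\xi-\zeta)d}{\mu}.
\]
The input whose run lengths are i.i.d.\ with law $P$ achieves $C(d)-o(d)$.
\end{thm}

For the DDC, put $\beta_r=0$ if $r=1$ or $p=0$, and otherwise
\[
\beta_r=\sum_{i\ge1}\binom{r+i-2}{i}q^{r-1}p^i\log\frac{(r-1)p}{iq}.
\]

\begin{thm}\label{thm_ddc}
There are absolute constants $\eta,d_0,A_0>0$ such that, for all $p\in[0,1)$ and $0<d\le d_0$,
\[
\big|C(d,p)-C(0,p)-\kappa(p)\,d\log d+c(p)\,d\big|\le A_0d^{1+\eta},
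\]
where
\[
\kappa(p)=\frac{\E[Rq^{R-1}]}{\mu},\qquad
c(p)=C(0,p)+\frac{\E\big[Rq^{R-1}\log(e/R)+R\beta_R\big]+\xi-\zeta}{\mu}.
\]
The input whose run lengths are i.i.d.\ with law $P$ achieves $C(d,p)-A_0d^{1+\eta}$.
\end{thm}

At $p=0$ we have $P(r)=2^{-r}$ and $\xi=\zeta=0$. Then $\kappa(0)=1$ and $c(0)=\log(2e)-\frac12\sum_rr2^{-r}\log r$, or about $1.1542$ bits, as in \cite{km10,isw11}. For every $p>0$, Lemma~\ref{lem_opt} gives $P(1)/\mu\le\kappa(p)<1$. So duplications change even the leading coefficient.

We prove Theorem~\ref{thm_gen} in the next three subsections and Theorem~\ref{thm_ddc} in the fourth. Throughout, $d$ is small.

\subsection{Information about the Deletions}

A \emph{window} is a vector $\rr=(r_{-k},\dots,r_k)\in\N^w$, where $w=2k+1$. Let $|\rr|$ be the sum of its entries, and let $P^w$ be the product law on windows. Call $\rr$ \emph{good} if $|\rr|\le bk$ and each of $[1:k-1]$ and $[1-k:-1]$ contains at least $ak$ marked indices. Otherwise call it \emph{bad}.

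By Chernoff bounds, we can fix $a>0$ and $b\ge3$, depending on $\gamma$ only, so that $P^w(\text{bad})=O(e^{-\eta k})$ for all $k$. We then set
\[
k=\lfloor\lambda/(50b)\rfloor,\qquad\text{so that}\qquad P^w(\text{bad})=O(d^\eta).
\]
A good window has $|\rr|\le\lambda/50$.

Let $x\in\{0,1\}^n$ have run lengths $r_1,\dots,r_N$. Run $j$ is \emph{good} if $k<j\le N-k$ and its window $\rr_j=(r_{j-k},\dots,r_{j+k})$ is good. Let $B(x)$ be the total length of the other runs. For a window $\rr$ define
\[
f(\rr)=J_{r_0}(d)-d\,\zeta_0(\rr,[1-k:k-1]).
\]
Then $|f(\rr)|=O(d\lambda r_0)$. The next lemma shows that $\fI$ is nearly a sum of these local terms.

\begin{lem}\label{lem_local}
There is $\theta>0$, depending on $\gamma$ only, such that for every integer $L\in[\lambda^3,d^{-\theta}]$ and every $x\in\{0,1\}^n$,
\[
I(X';Y|X=x)=\sum_{j\text{ good}}f(\rr_j)+O\Big(d\lambda^4\Big(\frac nL+LB(x)\Big)\Big).
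\]
\end{lem}
\begin{IEEEproof}
Choose $\theta\le1/4$ so that $d^{-2\theta}\rho^{ak}\le1$ for small $d$. Everything below is conditioned on $X=x$. As in \cite{fd}, we cut the input into blocks and supply side information that separates them. We then show that $Y$ almost determines this side information.

\emph{Blocks and types.} Cut the runs into consecutive blocks of $L$ runs, the last possibly shorter. A block is good if all its runs are good, and bad otherwise. The last block is bad. There are at most $B(x)$ bad blocks, with at most $(L\lambda+1)B(x)$ bits in total. Hence the entropy of their deletion patterns and their contribution to $\sum f(\rr_j)$ are both $O(d\lambda^2LB(x))$.

There are at most $n/L$ good blocks, each with at most $L\lambda$ bits. The first $k^2$ and the last $k^2$ runs of a good block form its \emph{margins}, which hold at most $\lambda^3$ bits. Its other runs are \emph{inner}. Let $Z_t$ be the set of deleted positions in block $t$. For a good block, define the type $T_t$ as follows.
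\begin{itemize}
\item $T_t=0$ if $Z_t$ avoids the margins and no run vanishes.
\item $T_t=1$ if $Z_t$ consists of exactly one inner singleton.
\item Otherwise $Z_t$ is \emph{exceptional}, and $T_t=Z_t$.
\end{itemize}
In a bad block every pattern is exceptional and $T_t=Z_t$.

An exceptional pattern in a good block meets the margins or has at least two elements. Therefore
\[
\E[|Z_t|;\text{ exceptional}]\le\lambda^3d+(L\lambda d)^2=O(d\lambda^3).
\]
Every nonempty pattern $z$ in a good block has $-\log\Prob(Z_t=z)\le2\lambda|z|$. So the exceptional patterns have total probability $O(d\lambda^3)$ and contribute $O(d\lambda^4)$ to the entropy of $T_t$.

The list $T$ of types is a function of the list $Z$ of patterns, and $Y$ depends on $Z$ only through $X'$. Hence
\begin{equation}\label{eq_genie}
I(X';Y)=I(Z;Y)=H(T)+I(Z;Y|T)-H(T|Y).
\end{equation}

\emph{Recovering the types.} Write $H(T|Y)=\sum_tH(T_t|Y,T_{[t-1]})$ and consider a good block $t$. Revealing whether $Z_t$ is exceptional, and its value if so, costs entropy $O(d\lambda^4)$. Suppose it is not exceptional.

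The earlier types determine the number of runs and the last symbol of what survives from the earlier blocks. They therefore determine which output run contains the first run of block $t$. Give that output run the number $1$, and number the input runs of the block $1,\dots,L$. For $L-k^2<m\le L-3$, the length of output run $m$ has law $W_{r_m}$ if $T_t=0$, and law $W_{r_{m+2}}$ if $T_t=1$. In both cases these lengths are independent.

The corresponding indices $m+1$ cover $k$ disjoint intervals of length $k-1$, each of which follows a good run. At least $ak^2$ of them are therefore marked. By \eqref{eq_bhat} and the Bhattacharyya bound, $T_t$ can be guessed with error at most $\rho^{ak^2}\le d$. Fano's inequality now gives $H(T_t|Y,T_{[t-1]})=O(d\lambda^4)$. Thus $H(T|Y)$ is within the error term of the lemma.

\emph{Separating the blocks.} For a block of type $0$ or $1$, let $Y_t$ list the lengths of its output runs other than the first and the last. Given $T$, the position of each $Y_t$ in the run sequence of $Y$ is known, and the pairs $(Z_t,Y_t)$ are independent. The remaining output runs come from runs of $X'$ whose lengths are determined by $T$. Consequently $H(T)+I(Z;Y|T)$ is the sum over blocks of
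\begin{equation}\label{eq_block}
H(T_t)+\sum_{i\in\{0,1\}}\Prob(T_t=i)\,I(Z_t;Y_t|T_t=i).
\end{equation}

\emph{One good block.} Let $\II$ be the set of inner runs, and let $n_1$ of them be singletons. Then $\Prob(T_t=1)=n_1d\,(1-O(L\lambda d))$. Since $L\le d^{-1/4}$,
\[
H(T_t)=n_1d\log\frac{e}{n_1d}+O(d\lambda^4),
\]
where the first term is read as zero if $n_1=0$. Given $T_t=1$, the deleted singleton $j$ is uniformly distributed, and its posterior probability given $Y_t$ is $1/\sum_i\Lambda_{ij}$. Here $i$ ranges over the inner singletons. So
\[
I(Z_t;Y_t|T_t=1)=\log n_1-\frac1{n_1}\sum_{j\in\II}\zeta_j(\rr,\II).
\]
These two parts of \eqref{eq_block} add up to $n_1h(d)-d\sum_{j\in\II}\zeta_j(\rr,\II)+O(d\lambda^4)$.

Given $T_t=0$, the inner runs lose bits independently, each conditioned not to vanish. Singletons then contribute no information. A run of length $r\in[2,\lambda]$ contributes $I(A;S|A>0)$ in the notation of \eqref{eq_J}. This equals $J_r(d)+O(d^2\lambda^2)$, because
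\[
J_r(d)=h(d^r)+(1-d^r)I(A;S|A>0).
\]
Also $\Prob(T_t=0)=1-O(L\lambda d)$. Altogether, \eqref{eq_block} equals
\[
\sum_{j\in\II}\big(J_{r_j}(d)-d\,\zeta_j(\rr,\II)\big)+O(d\lambda^4).
\]
If $[j-k:j+k]\subseteq\II$, the $j$th term is within $dL\rho^{ak}\le d/L$ of $f(\rr_j)$, by Lemma~\ref{lem_zeta}. The block has $O(\lambda^2)$ other runs, and each contributes $O(d\lambda^2)$ to either sum. So \eqref{eq_block} is the sum of $f(\rr_j)$ over the block, up to $O(d\lambda^4)$. Summing over blocks in \eqref{eq_genie} completes the proof.
\end{IEEEproof}

For a random input $X\in\{0,1\}^n$, let $\nu(\rr)$ be $1/n$ times the expected number of runs $j\in[k+1:N-k]$ whose window is $\rr$.

\begin{lem}\label{lem_typ}
Let $\eta_0>0$ depend on $\gamma$ only, and suppose that
\begin{equation}\label{eq_typ}
\sum_{\rr\text{ good}}\big|\nu(\rr)-P^w(\rr)/\mu\big|\le d^{\eta_0}.
\end{equation}
Then
\[
\frac{\fI}{n}=\frac{\E J_R(d)-\zeta d}{\mu}+O(d^{1+\eta}),\qquad\frac{\fS}{n}\ge\frac{\xi d}{\mu}-O(d^{1+\eta}).
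\]
\end{lem}
\begin{IEEEproof}
Let $\varphi$ be a function on windows with $|\varphi(\rr)|=O(\lambda(r_{-1}+r_0+r_1)^2)$. Using \eqref{eq_typ} on good windows, and the Cauchy--Schwarz inequality under $P^w$ on bad ones, we get
\begin{equation}\label{eq_avg}
\sum_{\rr\text{ good}}\nu(\rr)\varphi(\rr)=\frac1\mu\sum_{\rr}P^w(\rr)\varphi(\rr)+O(d^{\eta_1})
\end{equation}
for some $\eta_1>0$ depending on $\gamma$ only. The choice $\varphi=r_0$ gives $\E B(X)/n=O(d^{\eta_1})$. Now apply Lemma~\ref{lem_local} with $L=\lfloor d^{-\min(\theta,\eta_1/2)}\rfloor$, then \eqref{eq_avg} with $\varphi=f/d$, and then Lemma~\ref{lem_zeta}. This proves the first claim.

For a good run $j$, consider the event that exactly one bit is deleted from runs $j-2,\dots,j+2$, and that this bit lies in run $j$. The event has probability at least $r_jd(1-\lambda d)$. It produces a run of $X'$ of length $r_j-1$ if $r_j\ge2$, and of length $r_{j-1}+r_{j+1}$ if $r_j=1$. Different $j$ produce different runs. Since $\sigma\ge0$, the second claim follows from \eqref{eq_avg} with $\varphi=r_0\sigma(r_0-1)+\one_{\{r_0=1\}}\sigma(r_{-1}+r_1)$.
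\end{IEEEproof}

\subsection{Information Rate of Independent Runs}

Take an infinite string whose run lengths are i.i.d.\ with law $P$, and let $X$ be its first $n$ bits. Let $N$ be the number of runs of $X$. By the law of large numbers, $N/n\to1/\mu$ almost surely and $\nu(\rr)\to P^w(\rr)/\mu$ for each window. So \eqref{eq_typ} holds with $\eta_0=1$ for large $n$, and Lemma~\ref{lem_typ} evaluates $\fI$. It remains to bound the other two losses from above.

\begin{lem}\label{lem_ach}
There is a constant $u_0=O(1)$ such that, with $U=u_0\sum_{r\ge1}e^{-\gamma r/2}W_r$, this input satisfies
\[
\limsup_{n\to\infty}\frac{\fS}n\le\frac{\xi d}\mu+O(d^2),\qquad
\limsup_{n\to\infty}\frac{\fD}n\le\Delta(d)\triangleq2d\sum_sU(s)\log\Big(1+d\,\frac{U(s)}{Q(s)}\Big).
\]
Moreover, $\Delta(d)=O(d)$, and $\Delta(d)=o(d)$ for fixed $W$.
\end{lem}
\begin{IEEEproof}
Pass the whole infinite string through the channel. We use the renewal structure of the output, as in \cite{dm}. Let $\alpha$ be the law of the number of surviving bits in one input run, and let $\delta=\alpha(0)$. After the deletions, a run starts with a surviving input run. Each time the next input run vanishes, it absorbs the survivors of the one after that. The resulting run lengths $\bar R_j$ are i.i.d.\ with law
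\[
P'=(\alpha\one_{\N})*\sum_{g\ge0}\delta^g\alpha^{*g}.
\]
The output run lengths $\bar S_j$ are i.i.d.\ with law $Q'=\sum_rP'(r)W_r$.

The norm $\|\phi\|=\sum_r|\phi(r)|e^{\gamma r/2}$ is submultiplicative under convolution. The law $\mathrm{Binomial}(r,1-d)$ is within $O(r^2d^2)$, in $\ell_1$, of the signed measure with mass $1-rd$ at $r$ and mass $rd$ at $r-1$. Also $\delta=P(1)d+O(d^2)$. Since $P(r)\le e^{-\gamma r}$, it follows that
\[
P'(r)=P(r)+d\big[(r+1)P(r+1)-rP(r)+P(1)(P*P)(r)\big]\qquad(r\in\N),
\]
up to a remainder of norm $O(d^2)$. As $\sigma$ vanishes on the support of $P$, we get $\E\sigma(\bar R_1)=\xi d+O(d^2)$. We also get $|Q'-Q|\le dU$ pointwise, for a suitable $u_0$. For $x\ge-1$ we have $(1+x)\log(1+x)-x\le2|x|\log(1+|x|)$, and hence $D(Q'\|Q)\le\Delta(d)$.

Convexity of relative entropy and $D(W_r\|Q)\le r$ give $\sum_sU\log(U/Q)=O(1)$. Since $U\log(1+U/Q)\le U\log(U/Q)+Q$, we have $\sum_sU\log(1+U/Q)=O(1)$. So $\Delta(d)=O(d)$, and dominated convergence gives $\Delta(d)=o(d)$ for fixed $W$.

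Finally we pass to finite $n$. The strings $X'$ and $Y$ are prefixes of their infinite counterparts, with at most $N$ runs. Thus
\[
\fS\le\E\sum_{j\le N}\sigma(\bar R_j)+\E\max_{j\le n}\bar R_j=\frac n\mu\,\E\sigma(\bar R_1)+o(n),
\]
by the strong law and uniform integrability. If $y$ has run lengths $s_1,\dots,s_m$, then $\Prob_Y(y)\le\prod_{j<m}Q'(s_j)$. If the last run of $X'$ has length $r$, the last run of $Y$ contributes $D(W_r\|Q)+H(W_r)\le r(1+H(W))$ to the mean of $-\log\mathbf Q(Y)$. Here $H(W)<\infty$ because $W$ has finite mean. Therefore
\[
\fD\le\log(2n+1)+\E\max_{0\le m\le n}\sum_{j\le m}\log\frac{Q'(\bar S_j)}{Q(\bar S_j)}+(1+H(W))\,\E\max_{j\le n}\bar R_j .
\]
The summands are i.i.d.\ and integrable with mean $D(Q'\|Q)\ge0$. So the right side is $nD(Q'\|Q)+o(n)$.
\end{IEEEproof}

Inserting Lemmas~\ref{lem_typ} and~\ref{lem_ach} in \eqref{eq_id}, we find that for this input
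\begin{equation}\label{eq_lower}
C(d)\ge\liminf_{n\to\infty}\frac1nI(X;Y)\ge F(d)-\Delta(d)-O(d^{1+\eta}).
\end{equation}
In particular, $C(d)\ge C_0-O(d\lambda)$.

\subsection{The Converse}

We show that an optimal input also satisfies \eqref{eq_typ}. The output controls the generating function of $\nu$ at real arguments, and the following lemma recovers its coefficients. It is essential that the exponent $1/3$ does not depend on $w$.

\begin{lem}\label{lem_deconv}
Let $\phi:\N^w\to\mathbb R$ satisfy $\sum_\rr|\phi(\rr)|\le2$, and put $\Phi(\uu)=\sum_\rr\phi(\rr)\prod_mu_m^{r_m}$. If $|\Phi|\le\epsilon\le1$ on $[0,1]^w$, then $|\phi(\rr)|\le2\cdot5^{|\rr|}\epsilon^{1/3}$ for every $\rr$.
\end{lem}
\begin{IEEEproof}
Take complex numbers $u_m=(x_m+\mathrm iy_m)^2$ of modulus $1/5$, with $x_m,y_m$ real, and let $\psi_m(t)=(x_m+2y_mt)^2$. For $|t|\le1$ we have $|\psi_m(t)|\le5(x_m^2+y_m^2)=1$. For $t\in[-1,1]$ we have $\psi_m(t)\in[0,1]$. Also $\psi_m(\mathrm i/2)=u_m$.

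So $\Phi(\psi(t))$ is analytic in the upper half of the unit disc and continuous on its closure. It is bounded by $2$ there, and by $\epsilon$ on the diameter. The harmonic measure of the diameter seen from $\mathrm i/2$ is $\omega=1-\frac4\pi\arctan\frac12>\frac13$. Subharmonicity of $\log|\Phi(\psi(t))|$ (the two-constants theorem) gives $|\Phi(\uu)|\le\epsilon^\omega2^{1-\omega}\le2\epsilon^{1/3}$. Cauchy's estimate on the torus $|u_m|=1/5$ finishes the proof.
\end{IEEEproof}

\begin{lem}\label{lem_stab}
Let $n$ satisfy $\log(2n+1)\le nd$, and let $X$ attain $C^{(n)}$. Then \eqref{eq_typ} holds for some $\eta_0>0$ depending on $\gamma$ only.
\end{lem}
\begin{IEEEproof}
By Theorem~\ref{thm_dob} and \eqref{eq_lower},
\begin{equation}\label{eq_near}
I(X;Y)\ge n(C_0-O(d\lambda)).
\end{equation}
Hence $\fD=O(nd\lambda)$ by \eqref{eq_id}.

\emph{The shape of $\nu$.} Let $\tau\le1$ be the total mass of $\nu$, and define $\nu'$ and $\tau'$ in the same way from $X'$. One deletion alters $O(w)$ windows, so $\sum_\rr|\nu(\rr)-\nu'(\rr)|=O(wd)$.

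Fix $\uu\in[0,1]^w$ and write $\uu^\rr=\prod_mu_m^{r_m}$. For a window $\mathbf s$ of output run lengths, put $g(\mathbf s)=\prod_mz(u_m)^{s_m}\in[0,1]$. By \eqref{eq_pgf}, its mean under $Q^w$ is $\bar g=\sum_\rr P^w(\rr)\uu^\rr$. Let $G(y)$ be the sum of $g-\bar g$ over all windows of $y$. Again by \eqref{eq_pgf},
\[
\E G(Y)=n\sum_\rr\big(\nu'(\rr)-\tau'P^w(\rr)\big)\uu^\rr .
\]
Under $\mathbf Q$, given the number of runs, the run lengths are i.i.d.\ with law $Q$. The windows fall into $w$ classes, each consisting of at most $n/w$ disjoint windows. H\"older's inequality and Hoeffding's lemma give $\log\E_{\mathbf Q}e^{tG}\le nwt^2/8$ for all real $t$. The variational inequality $t\,\E G(Y)\le\fD+\log\E_{\mathbf Q}e^{tG}$ then yields
\[
|\E G(Y)|\le\sqrt{nw\fD/2}=O(n\lambda\sqrt d).
\]
So Lemma~\ref{lem_deconv} applies to $\phi=\nu-\tau P^w$ with $\epsilon=d^{1/3}$. There are at most $2^{bk}$ good windows, and $bk\le\lambda/50$. Therefore
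\begin{equation}\label{eq_shape}
\sum_{\rr\text{ good}}|\nu(\rr)-\tau P^w(\rr)|\le2\cdot10^{\lambda/50}d^{1/9}\le2d^{1/18}.
\end{equation}
Since $\nu$ and $\tau P^w$ have the same total mass, it follows that $\nu(\text{bad})=O(d^\eta)$.

\emph{The mass of $\nu$.} We must rule out that a few long runs occupy much of the input. Put
\[
\delta=\sum_{r>\lambda}e^{-\gamma r/2}=O(d^{\gamma/2}),\qquad\tilde Q=(1-\delta)Q+\sum_{r>\lambda}e^{-\gamma r/2}W_r .
\]
Then $D(W_r\|\tilde Q)\le C_0r+2\delta$ for every $r$. For $r>\lambda$ we also have $D(W_r\|\tilde Q)\le\gamma r/2\le C_0r-\gamma r/2$. Repeating the derivation of \eqref{eq_id} with $\tilde Q$ in place of $Q$ gives
\[
I(X;Y)\le(C_0+2\delta)n+\log(2n+1)-\frac\gamma2\,\E\sum_j(R'_j-\lambda)^+ .
\]
By \eqref{eq_near}, the last expectation is $O(nd^\eta)$. One deletion lowers $\sum_j(r_j-\lambda)^+$ by at most one, so the same bound holds for the runs of $X$. At most $2k$ runs of $X$ have no window, and $n\ge1/d$. Hence
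\[
\E B(X)/n\le\lambda\big(\nu(\text{bad})+2k/n\big)+O(d^\eta)=O(d^\eta).
\]
Together with \eqref{eq_shape}, this gives
\[
1=\sum_{\rr\text{ good}}\nu(\rr)r_0+\E B(X)/n=\tau\mu+O(d^\eta).
\]
Substituting $\tau=1/\mu+O(d^\eta)$ in \eqref{eq_shape} proves \eqref{eq_typ}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_gen}]
Apply Lemma~\ref{lem_typ} to the input of Lemma~\ref{lem_stab}, drop $\fD\ge0$ from \eqref{eq_id}, and let $n\to\infty$. We obtain
\begin{equation}\label{eq_upper}
C(d)\le F(d)+O(d^{1+\eta}).
\end{equation}
This matches \eqref{eq_lower}, because $\Delta(d)=o(d)$.
\end{IEEEproof}

\subsection{Information Rates for the DDC}

Now $W_r(s)=\binom{s-1}{r-1}q^rp^{s-r}$ for $s\ge r\ge1$. We take $\gamma=(\log2)/80$, so all constants are absolute. For $r\ge1$ we have
\begin{equation}\label{eq_geo}
W_r(s)\le q,\qquad W_r(s+1)\ge pW_r(s),\qquad\sum_sW_r(s)e^{tqs}=\Big(\frac q{e^{-tq}-p}\Big)^r\le(1-t)^{-r}\quad(0\le t<1).
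\end{equation}
In view of \eqref{eq_lower} and \eqref{eq_upper}, we need estimates of $\Delta(d)$ and $\E J_R(d)$ that are uniform in $p$.

\begin{lem}\label{lem_delta}
For the DDC, $\Delta(d)=O(d^{1+\eta})$.
\end{lem}
\begin{IEEEproof}
We first show that $q/Q(s)=O(e^{8qs})$. If $p\ge1/8$, this follows from $Q(s)\ge P(1)qp^s$ and $\log(1/p)\le q/p\le8q$.

Let $p<1/8$, and put $t=\lfloor4ps\rfloor$ and $r=s-t\ge1$. Under $W_r$ the number of extra copies has mean $rp/q<(t+1)/2$. So $W_r([r:s])\ge1/2$ by Markov's inequality. Data processing gives
\[
s\ge D(W_r\|Q)\ge\tfrac12\log\frac1{Q([r:s])}-\log2,
\]
that is, $Q([r:s])\ge e^{-2s}/4$. The interval has at most $s\le e^s$ points, so one of them has mass at least $e^{-3s}/4$. Also $p^t\ge e^{-2s}$, since $p\log(1/p)\le1/e$. By \eqref{eq_geo}, $Q(s)\ge e^{-5s}/4\ge e^{-8qs}/4$.

Since $U(s)=O(q)$ by \eqref{eq_geo}, we get $U(s)/Q(s)=O(e^{8qs})$. Using $\log(1+x)\le x^\eta/\eta$ and \eqref{eq_geo} once more,
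\[
\Delta(d)=O\Big(d^{1+\eta}\sum_re^{-\gamma r/2}(1-8\eta)^{-r}\Big).
\]
The series converges when $\eta$ is a small enough absolute constant.
\end{IEEEproof}

\begin{lem}\label{lem_J}
For the DDC, $|\beta_r|\le6\sqrt{rp}$ and
\[
\E J_R(d)=d\,\E\Big[Rq^{R-1}\log\frac e{Rd}+R\beta_R\Big]+O(d^{5/4}).
\]
\end{lem}
\begin{IEEEproof}
The case $r=1$ is covered by $J_1(d)=h(d)$, so let $r\ge2$. Sums over $s$ below run over those $s\ge r$ with $W_{r-1}(s)>0$, and are empty if $p=0$. For such $s$ put
\[
\ell(s)=\frac{W_{r-1}(s)}{W_r(s)}=\frac{(r-1)p}{(s-r+1)q}.
\]
Then $\sum_sW_{r-1}(s)=1-q^{r-1}\le rp$ and $\beta_r=\sum_sW_{r-1}(s)\log\ell(s)$. Splitting the sum at $s-r+1=1/q$ and using $W_{r-1}(s)\le q$, we find
\begin{equation}\label{eq_half}
\sum_sW_{r-1}(s)\sqrt{\ell(s)}\le\sqrt{rp/q}\,\Big(q\sum_{i\le1/q}i^{-1/2}+\sqrt q\Big)\le3\sqrt{rp}.
\end{equation}
Since $\log\ell\le2\sqrt\ell$, this gives $\beta_r\le6\sqrt{rp}$. The log-sum inequality gives $\beta_r\ge(1-q^{r-1})\log(1-q^{r-1})\ge-\sqrt{rp}$.

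The values $R>\lambda^2$ contribute $O(d^2)$ to both sides of the claim, so assume $r\le\lambda^2$. In \eqref{eq_J}, the event $A\le r-2$ has probability at most $(rd)^2$. Conditioning on its complement changes $I(A;S)$ by $O(d^{3/2})$. After this conditioning, $A=r-1$ with probability $\epsilon=rd+O(r^2d^2)$, and $A=r$ otherwise. With $t_s=\epsilon\ell(s)/(1-\epsilon)$, Bayes' rule gives
\[
H(A|S)=\epsilon\sum_sW_{r-1}(s)\Big[\log\frac1{t_s}+\Big(1+\frac1{t_s}\Big)\log(1+t_s)\Big].
\]
For $t>0$ we have $1\le(1+1/t)\log(1+t)\le1+\sqrt t$. So, by \eqref{eq_half},
\[
H(A|S)=\epsilon\Big[(1-q^{r-1})\log\frac e\epsilon-\beta_r\Big]+O(\epsilon^{3/2}\sqrt r).
\]
Subtracting this from $h(\epsilon)=\epsilon\log(e/\epsilon)+O(\epsilon^2)$ gives $J_r(d)=rd\,[q^{r-1}\log\frac e{rd}+\beta_r]+O(d^{5/4})$. Now average over $r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_ddc}]
By Lemma~\ref{lem_J}, $F(d)=C_0+\kappa(p)d\log d-c(p)d+O(d^{5/4})$. Combine this with \eqref{eq_lower}, \eqref{eq_upper} and Lemma~\ref{lem_delta}.
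\end{IEEEproof}

We finish with the two ends of the range of $p$. At $d=0$, the lower bound in the first corollary is that of \cite{isw11}; see \cite{ra} for expansions without deletions.

\begin{cor}
Let $c'=\log(2/e)+\frac12\sum_rr2^{-r}\log r$. As $d$ and $p$ tend to zero, at any relative speed,
\[
C(d,p)=\log2+d\log d+p\log p-c(0)\,d+c'p+o(d+p).
\]
In particular, the symmetric DDC has capacity $1+2p\log_2p-(0.3083\ldots)\,p+o(p)$ bits.
\end{cor}
\begin{IEEEproof}
The entropy of $W_r$ is at least $h(q^r)$, and at most that of a geometric law on $\{0,1,\dots\}$ with mean $rp/q$. So $H(W_r)=rp\log\frac e{rp}+O((rp)^{3/2})$ for $rp\le1/2$. An output run length $S$ satisfies $H(S)\le\E S\log2$. Hence every run law $\tilde P$ with $\tilde P(r)\le e^{-\gamma r}$ obeys
\begin{equation}\label{eq_sticky}
\frac{I(\tilde P)}{\mu(\tilde P)}\le\log2+p\log p+p\Big(\log\frac2e+\frac{\sum_r\tilde P(r)\,r\log r}{\mu(\tilde P)}\Big)+O(p^{3/2}).
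\end{equation}
For $\tilde P(r)=2^{-r}$, the length $S$ is geometric with mean $2/q$, so $H(S)=\E S\log2-O(p^2)$. Then \eqref{eq_sticky} holds with equality, and in particular $C_0\to\log2$.

The relative entropy of $P$ with respect to the law $2^{-r}$ is $\mu\log2-H(P)\le\mu(\log2-C_0)$. So $P(r)\to2^{-r}$ for each $r$, and \eqref{eq_sticky} gives $C_0=\log2+p\log p+c'p+o(p)$.

Each fixed $r$ eventually lies in the support of $P$, so $\xi\to0$ by dominated convergence. By the proof of Lemma~\ref{lem_zeta}, $\zeta\le\sum_{i\ne0}\E[\sqrt{\Lambda_{i0}};R_0=R_i=1]$, and the $i$th term is $O(e^{-\eta|i|})$. Each term tends to zero, because its factor $m=0$ compares $W_{R_{-1}+R_1}$ with $W_{R_{-1}}$ or $W_{R_1}$, and these laws tend to distinct point masses. So $\zeta\to0$. Since $|\beta_r|\le6\sqrt{rp}$, we conclude that $c(p)\to c(0)$. Finally $\kappa(p)=1-O(p)$ and $pd\log d=o(p)$. Theorem~\ref{thm_ddc} now gives the claim.
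\end{IEEEproof}

Let $C_\Gamma$ be the supremum of $I(R;\Gamma)/\E R$ over $\N$-valued $R$ with finite mean, where $\Gamma$ is a sum of $R$ independent exponential variables of mean one.

\begin{cor}
As $p\to1$, the capacity of the geometric deletion channel is
\[
C(q,p)=C_\Gamma-\kappa(p)\,q\log\frac1q+O(q)=C_\Gamma-\Theta\Big(q\log\frac1q\Big).
\]
\end{cor}
\begin{IEEEproof}
The coefficient $\kappa(p)\ge P(1)/\mu$ is bounded below by an absolute constant. By Theorem~\ref{thm_ddc}, it therefore suffices to show that $0\le C(0,p)-C_\Gamma\le q/(2p)$.

Take a Poisson process of rate $1/q$ and color each point independently with probability $q$. Let $R$ be any independent $\N$-valued variable with finite mean. Let $S$ be the index of the $R$th colored point and $\Gamma$ its time. Then $S\sim W_R$, the variable $\Gamma$ has the law above, and $R\to S\to\Gamma$ is a Markov chain. So $I(R;S)-I(R;\Gamma)=I(R;S|\Gamma)\ge0$.

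Given $(R,\Gamma)$, the variable $V=S-R$ is Poisson with mean $m=p\Gamma/q$. Compare the conditional law of $S$ with that of $1+\mathrm{Poisson}(m)$. By Jensen's inequality,
\[
I(R;S|\Gamma)\le\E\sum_{i=1}^{R-1}\log\frac{V+i}m\le\E\frac{R(R-1)}{2m}\le\frac q{2p}\,\E R,
\]
where the last step uses $\E[1/\Gamma\,|\,R]=1/(R-1)$ for $R\ge2$. Divide by $\E R$ and use \eqref{eq_c0}.
\end{IEEEproof}

\section{Conclusions}\label{sec_conc}

To first order in $d$, the cost of deletions is determined by the optimal run-length law of the channel without them, and that input needs no modification. For the DDC this holds with a power saving, uniformly in the duplication probability. The law $P$ is specified by the single-letter problem \eqref{eq_c0} and not in closed form. Our exponent $\eta$ is small, and we have not evaluated the constants, so Theorem~\ref{thm_ddc} gives no numerical bound at a prescribed $d$. At $p=0$ the expansion of \cite{km13} is more precise. It remains open whether a $d^2$ term exists for $p>0$; the loss in Lemma~\ref{lem_deconv} is one obstacle to finding it.

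\begin{thebibliography}{99}
\bibitem{isw11} A. R. Iyengar, P. H. Siegel, and J. K. Wolf, ``Modeling and information rates for synchronization error channels,'' in \emph{Proc. IEEE ISIT}, 2011, arXiv:1106.0070.
\bibitem{dob} R. L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, vol.~3, 1967.
\bibitem{cr} M. Cheraghchi and J. Ribeiro, ``Sharp analytical capacity upper bounds for sticky and related channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019, arXiv:1806.06218.
\bibitem{isw16} A. R. Iyengar, P. H. Siegel, and J. K. Wolf, ``On the capacity of channels with timing synchronization errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016, arXiv:1302.2702.
\bibitem{kms} A. Kalai, M. Mitzenmacher, and M. Sudan, ``Tight asymptotic bounds for the deletion channel with small deletion probabilities,'' in \emph{Proc. IEEE ISIT}, 2010.
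\bibitem{km10} Y. Kanoria and A. Montanari, ``On the deletion channel with small deletion probability,'' in \emph{Proc. IEEE ISIT}, 2010, arXiv:0912.5176.
\bibitem{km13} Y. Kanoria and A. Montanari, ``Optimal coding for the binary deletion channel with small deletion probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013, arXiv:1104.5546.
\bibitem{pap} D. Papailiopoulos, ``Binary deletion channel capacity to within one hundredth of a bit,'' arXiv:2609.19412, 2026.
\bibitem{mit} M. Mitzenmacher, ``Capacity bounds for sticky channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{mtl} H. Mercier, V. Tarokh, and F. Labeau, ``Bounds on the capacity of discrete memoryless channels corrupted by synchronization and substitution errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{ra} M. Ramezani and M. Ardakani, ``On the capacity of duplication channels,'' \emph{IEEE Trans. Commun.}, vol.~61, 2013.
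\bibitem{kov} M. Kova\v{c}evi\'{c}, ``Exact capacity results for sticky channels,'' arXiv:2607.28281, 2026.
\bibitem{dm} E. Drinea and M. Mitzenmacher, ``Improved lower bounds for the capacity of i.i.d. deletion and duplication channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{kd} A. Kirsch and E. Drinea, ``Directly lower bounding the information capacity for channels with i.i.d. deletions and duplications,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{mt} H. Mirghasemi and A. Tchamkerten, ``On the capacity of the one-bit deletion and duplication channel,'' arXiv:1210.2704, 2012.
\bibitem{ag} K. A. S. Abdel-Ghaffar, ``Capacity per unit cost of a discrete memoryless channel,'' \emph{Electron. Lett.}, vol.~29, 1993.
\bibitem{md} M. Mitzenmacher and E. Drinea, ``A simple lower bound for the capacity of the deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
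\bibitem{fd} D. Fertonani and T. M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\end{thebibliography}

\end{document}
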